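# Detectability Limits of Decoupled Two-Dimensional Harmonic Retrieval With Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many uncorrelated sources can be retrieved from the exact covariance of an $N\times M$ array. Redundancy-reduction based decoupled atomic norm minimization (RR-D-ANM) was proposed for up to $2\min\{N,M\}-2$ sources. We prove that its semidefinite program returns the true augmented covariance for any $N+M-2$ sources whose frequencies are distinct in each dimension, with no separation condition. With one more source, it fails on an open set of configurations. For square arrays, the largest number of sources for which it succeeds on a set of positive measure is $4N-\sqrt{8N}+O(1)$. We also find the limits for unique decomposition of the covariance itself, among all decompositions with positive powers. The largest number of sources that is almost always identifiable is $NM-2$. For $N,M\ge4$, the largest number identifiable on a set of positive measure is $\lfloor((2N-1)(2M-1)-1)/3\rfloor$, asymptotically $4/3$ of the number of sensors.**

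***Index Terms*—2D harmonic retrieval, MMV, D-ANM, detectability, Toeplitz completion.**

## I. Introduction

Two-dimensional (2D) harmonic retrieval underlies direction finding with planar arrays and angle estimation in radar and wireless systems. With multiple measurement vectors (MMV) from uncorrelated sources, the covariance of an $N\times M$ array provides $(2N-1)(2M-1)$ distinct lags. Zhang, Wang, Tian, Leus and Zhang [1] collect these lags in a matrix $\boldsymbol Z$ through a redundancy-reduction (RR) transformation. They then apply decoupled atomic norm minimization (D-ANM) [2], which completes $\boldsymbol Z$ to a small augmented covariance matrix by semidefinite programming (SDP).

One advantage reported in [1] is detectability: the admissible number of sources $K$ rises from $\min\{N,M\}-1$ in [3] to $2\min\{N,M\}-2$. However, no converse is given. The augmented matrix has $2(N+M-1)$ rows and $\boldsymbol Z$ has about $4NM$ real parameters, so both might support many more sources.

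The goal of this paper is to find how far this bound can be raised. Table I lists the answers, using the terms defined in Section II-A. Our contributions are as follows.

- We prove that the decoupled SDP is exact for any $K\le N+M-2$ sources with distinct frequencies in each dimension, however close. This bound is sharp, even if a null set of configurations is discarded.
- For square arrays, we construct open sets of exact configurations with asymptotically twice as many sources as [1] allows. A converse matches the construction up to an additive constant.
- We determine the corresponding limits of the covariance itself. They bind every method that assumes positive powers but no knowledge of $K$.

**TABLE I. Largest number of sources, given the exact covariance**

| Configurations | Decoupled SDP is exact | Sources are identifiable |
|---|---|---|
| All with distinct frequencies in each dimension | $N+M-2$ | $N+M-2$ |
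| Almost all | $N+M-2$ | $NM-2$ |
| A set of positive measure | $4N-\sqrt{8N}+O(1)$, for $N=M$ | $\lfloor\frac{(2N-1)(2M-1)-1}{3}\rfloor$, for $N,M\ge4$ |

Section II gives the model and reviews prior work. Section III states the limits, Section IV discusses their scope, and Section V concludes. The longer proofs are in the appendices.

*Notations:* Throughout, $N,M\ge2$, $n=N-1$, $m=M-1$, $c=(2n+1)(2m+1)$ and $j=\sqrt{-1}$. The unit circle is $\mathbb T$. The space $\mathcal P_n$ consists of the trigonometric polynomials $p(z)=\sum_{|k|\le n}p_kz^k$, and $p$ is called real if it is real on $\mathbb T$. PSD means positive semidefinite.

## II. Signal Model and Prior Art

### A. Signal Model

A *configuration* consists of $K$ distinct points $x_i=(z_i,w_i)=(e^{j2\pi f_{1,i}},e^{j2\pi f_{2,i}})\in\mathbb T^2$. For uncorrelated sources with powers $r_i>0$, the RR transformation of the signal covariance gives

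$$Z_{k,l}=\sum_{i=1}^K r_iw_i^kz_i^l,\qquad |k|\le m,\ |l|\le n. \tag{1}$$

We assume that $\boldsymbol Z$ is known. This is the noise-free case of [1] with a full array or a complete sparse ruler. After rescaling the two diagonal blocks, the relaxed program RR-D-ANM-R [1, Eq. (34)] becomes

$$\min_{\boldsymbol u_M,\boldsymbol u_N}\ \tfrac12(u_{M,0}+u_{N,0})\quad\text{s.t.}\quad \boldsymbol R=\begin{bmatrix}\mathrm T(\boldsymbol u_M)&\boldsymbol Z\\ \boldsymbol Z^H&\mathrm T(\boldsymbol u_N)\end{bmatrix}\succeq0. \tag{2}$$

Here $\mathrm T(\boldsymbol u)$ is Hermitian Toeplitz with diagonal entry $u_0$. The extra constraint in the unrelaxed program [1, Eq. (33)] involves only $\boldsymbol Z$, so that program also reduces to (2). The intended solution [1, Eq. (46)] is

$$\boldsymbol R^\circ=\sum_i r_i\boldsymbol h(x_i)\boldsymbol h(x_i)^H,\qquad \boldsymbol h(z,w)=\begin{bmatrix}(w^k)_{|k|\le m}\\ (z^{-l})_{|l|\le n}\end{bmatrix}.$$

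We call a configuration *exact* if $\boldsymbol R^\circ$ is the only minimizer of (2). We call it *identifiable* if (1) is the only decomposition of $\boldsymbol Z$ with positive powers and any finite number of terms. All such decompositions have total power $Z_{0,0}$. Identifiability is therefore the same as uniqueness of the decomposition attaining the positive atomic norm [1, Eq. (28)].

Neither property depends on the powers, and both pass to subsets of the sources. Indeed, a small multiple of the difference between a competing solution and the true one remains admissible when powers change or sources are added.

### B. Prior Art

*1) Vandermonde Decomposition and D-ANM:* A PSD two-level Toeplitz matrix of rank below $\min\{N,M\}$ has a unique Vandermonde decomposition [3]. The bound in [1] is taken from D-ANM theory, whose SDP characterization assumes frequency separation [2].

*2) Generic Uniqueness:* Almost-sure results such as [4] compare the true decomposition only with others having at most $K$ terms. They do not exclude longer positive decompositions, which attain the same atomic norm.

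*3) Nonnegative Polynomials:* Sums of squares with prescribed generic zeros are studied in [5], and the analogous count here is $NM-3$. Special grids give decompositions with more atoms [6], but form a null set. The possible nine-point zero sets of nonnegative ternary sextics are described in [7]. Our proofs use Hilbert's construction, as explained in [8]. They also use the Zariski density of nonnegative forms in a Severi variety, an idea applied to sextics in [9].

## III. Detectability Limits

### A. Characterization of the Minimizers

Let $\mathcal C$ be the space of functions $F=p(z)-q(w)$ with $p\in\mathcal P_n$ and $q\in\mathcal P_m$. It has dimension $2(n+m)+1$. Let $\mathcal S\subset\mathcal C$ consist of the functions that vanish at all sources. A configuration is *independent* if $\mathcal S$ has codimension $K$.

Let $\mathcal D$ be the real space of pairs $\delta=(\delta_1,\delta_2)$ of linear functionals on $\mathcal P_{2n}$ and $\mathcal P_{2m}$ that are real on real polynomials and vanish on $\mathcal P_n$ and $\mathcal P_m$, respectively. Each defines a Hermitian form on $\mathcal C$,

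$$\delta[F]=\delta_1(|p|^2)+\delta_2(|q|^2),$$

since adding constants to $p$ and $q$ does not change this value. For real $F_1,F_2$ we have $\delta[F_1+jF_2]=\delta[F_1]+\delta[F_2]$. Positivity on $\mathcal S$ can thus be tested on its real elements.

**Lemma 1:**

(a) If no nonzero $\delta\in\mathcal D$ is PSD on $\mathcal S$, the configuration is exact.

(b) If some nonzero $\delta\in\mathcal D$ is positive definite on $\mathcal S$, it is not exact.

(c) At an independent configuration, each hypothesis persists under small perturbations of the sources.

*Proof:* Associate a vector $\boldsymbol v$ with a pair $(p,q)$ through $\boldsymbol v^H\boldsymbol h=p(z)-q(w)$, and let $\boldsymbol e$ correspond to $(1,1)$. Every feasible matrix satisfies

$$0\le\boldsymbol e^H\boldsymbol R\boldsymbol e=u_{M,0}+u_{N,0}-2Z_{0,0},$$

with equality at $\boldsymbol R^\circ$. The minimizers are therefore the feasible matrices with $\boldsymbol R\boldsymbol e=\boldsymbol 0$. This equation fixes the central column of each Toeplitz block and leaves the higher lags free. Hence the minimizers correspond to those $\delta\in\mathcal D$ for which

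$$\sum_i r_i|F(x_i)|^2+\delta[F]\ge0\qquad\text{for all }F\in\mathcal C. \tag{3}$$

Restricting (3) to $\mathcal S$ proves (a). In case (b), a small positive multiple of $\delta$ makes the form in (3) positive definite. For (c), the space $\mathcal S$ varies continuously near an independent configuration, and the unit sphere of $\mathcal D$ is compact. □

### B. Guaranteed Detectability

**Theorem 1:**

(a) Let $K\le N+M-2$, and suppose that the $z_i$ are distinct and the $w_i$ are distinct. Then the configuration is exact and identifiable. Moreover, $\boldsymbol h(x)$ lies in the range of $\boldsymbol R^\circ$ only when $x$ is a source.

(b) For $K=N+M-1$, a nonempty open set of configurations is not exact. Some configuration with distinct $z_i$ and distinct $w_i$ is not identifiable.

*Proof:* (a) Fix a nonzero $\delta\in\mathcal D$. Let $2n+1-s_1$ be the smallest positive $\ell$ with $\delta_1(z^\ell)\ne0$, and put $s_1=0$ if $\delta_1=0$. Then $0\le s_1\le n$ and

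$$\delta_1(|p|^2)=2\,\mathrm{Re}(\boldsymbol p_-^H\boldsymbol C\boldsymbol p_+).$$

Here $\boldsymbol p_+$ and $\boldsymbol p_-$ hold the $s_1$ highest and lowest coefficients of $p$, and $\boldsymbol C$ is triangular with nonzero diagonal. This form has $s_1$ eigenvalues of each sign.

Define $s_2$ likewise, and let $s=s_1+s_2\ge1$. Then $\delta$ factors through a surjection $\pi:\mathcal C\to\mathbb C^{2s}$ and is negative definite on an $s$-dimensional subspace of $\mathbb C^{2s}$.

The kernel $\mathcal C'$ of $\pi$ consists of the $p-q$ with $p\in\mathcal P_{n-s_1}$ and $q\in\mathcal P_{m-s_2}$. By the Vandermonde property in each variable, evaluation at the sources has rank at least

$$\min\{K,\,2\max(n-s_1,m-s_2)+1\}\ge\min\{K,\,n+m-s+1\}\ge K-s+1$$

on $\mathcal C'$. Its rank on $\mathcal C$ is at most $K$. Thus $\pi(\mathcal S)$ has codimension $\dim\mathcal C/(\mathcal S+\mathcal C')\le s-1$, and it meets the negative subspace nontrivially. Lemma 1(a) gives exactness.

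Assume $n\ge m$ without loss of generality, so that $K+1\le2n+1$. Suppose that $\boldsymbol h(z,w)$ is a combination of the $\boldsymbol h(x_i)$. Its $z$-block forces $z=z_i$ for some $i$ and forces the combination to be $\boldsymbol h(x_i)$ itself. Hence $w=w_i$.

Any positive decomposition of $\boldsymbol Z$ produces a minimizer of (2), which must equal $\boldsymbol R^\circ$. It is therefore supported on the sources, and independence determines its powers.

(b) Take the points $(z,1)$ with $z^N=1$ and $(1,w)$ with $w^M=1$. Normalize $F\in\mathcal S$ by $p(1)=q(1)=0$. Then $p$ and $q$ vanish at the respective roots of unity, so $\dim\mathcal S=n+m$ and the configuration is independent. Let each component of $\delta$ be the mean over $\mathbb T$ minus the mean over those roots. Then $\delta\in\mathcal D$ and $\delta[F]=\int|p|^2+\int|q|^2$ on $\mathcal S$. Lemma 1(b) and (c) apply.

Finally, take $n+m+1$ equally spaced points with equal powers on the line $w=z$. Then $Z_{k,l}=0$ unless $k+l=0$, so shifting all points along the line leaves $\boldsymbol Z$ unchanged. □

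*Remark 1:* For a $16\times4$ array, Theorem 1 raises the bound of [1] from 6 to 18 sources. The range test is the MUSIC criterion applied to the augmented matrix, and it pairs the frequencies automatically. ■

### C. Maximum Detectability of the Decoupled Program

Beyond $N+M-2$, exactness depends on where the sources lie. The next theorem locates the point at which it is lost almost everywhere.

**Theorem 2:** Let $N=M\ge19$, and let $K^\star$ be the largest $K$ for which the exact configurations have positive Lebesgue measure. Then

$$4n-\sqrt{8n}-8<K^\star<4n-\sqrt{8n}+10. \tag{4}$$

The lower bound is realized by a nonempty open set of exact configurations.

*Proof:* See Appendix A. □

*Remark 2:* A parameter count of the kind used for SDP ranks [10] suggests (4). If $\kappa=\dim\mathcal S$, the real quadratic forms on $\mathcal S$ have dimension $\kappa(\kappa+1)/2$, which equals $\dim\mathcal D=4n$ near $\kappa=\sqrt{8n}$. The count proves neither bound, because the forms in $\mathcal D$ are highly structured. Appendix A obtains both from one family of configurations on two parallel lines. ■

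*Remark 3:* By the trisecant lemma [11], the span of at most $r-2$ general points on an irreducible nondegenerate surface in $\mathbb P^r$ contains no other point of the surface. Apply it with $r=4n$ to the surface parametrized by $\boldsymbol h$. The range test then returns exactly the sources for almost every configuration in the open set of Theorem 2. ■

### D. Limits of the Covariance Itself

**Theorem 3:**

(a) Almost every configuration with $K\le NM-2$ is identifiable. For $K=NM-1$, a nonempty open set of configurations is not.

(b) Let $N,M\ge4$ and $K_0=\lfloor(c-1)/3\rfloor$. A nonempty open set of configurations with $K=K_0$ is identifiable. For $K>K_0$, almost no configuration is.

*Proof:* See Appendix B. □

*Remark 4:* For the $5\times5$ array simulated in [1], the bound of 8 sources is the best almost-sure guarantee for (2). The same covariance identifies almost every set of 23 sources, and an open set of configurations of 26 sources. ■

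## IV. Discussions

### A. Compression and Finite MMV

Compression that leaves $\boldsymbol Z$ undetermined only enlarges the feasible set. All negative results above therefore hold for every measurement matrix.

If estimates $\hat{\boldsymbol Z}$ converge to $\boldsymbol Z$ at an exact configuration, the corresponding minimizers of (2) converge to $\boldsymbol R^\circ$. Indeed, the optimal value is a norm of $\hat{\boldsymbol Z}$, so the minimizers are bounded and each limit point is optimal for $\boldsymbol Z$.

### B. Scope

The limits on exactness concern retrieval from the augmented matrix or its Toeplitz blocks. They do not restrict methods that rebuild the full two-level covariance from $\boldsymbol Z$.

The open sets in Theorems 2 and 3 come from perturbation arguments, and we give no estimate of their size or conditioning. The analogue of (4) for rectangular arrays remains open, as do the high-probability thresholds for uniformly random sources.

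## V. Conclusion

Given the exact covariance, the detectability guarantee of RR-D-ANM extends to $N+M-2$ sources with distinct frequencies in each dimension, and no further. On square arrays, favorable open sets of configurations reach $4N-\sqrt{8N}+O(1)$ sources, which is optimal up to the additive constant. The covariance itself identifies a number of sources proportional to $NM$, so the linear limit is a cost of decoupling.

## Appendix A: Proof of Theorem 2

### A. Sources on Two Lines

Fix $d\ge1$ with $4d<n$, and put $\nu=n-d$. Choose $\zeta=e^{j\theta}$, not a root of unity, with

$$\cos\theta<\cos\nu\theta<1. \tag{5}$$

Any irrational multiple of $\pi$ close enough to $\pi$ will do.

Let $\alpha,\beta\in\mathcal P_\nu$ be real and close to $z^\nu+z^{-\nu}$, with $\alpha_t=\beta_t=0$ for $|t|\le d$. Each has $2\nu$ simple roots on $\mathbb T$. Take the $4\nu$ sources

$$\{(z,z):\alpha(z)=0\}\ \cup\ \{(z,\zeta z):\beta(z)=0\}. \tag{6}$$

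Then $p-q\in\mathcal S$ if and only if, for some $a,b\in\mathcal P_d$,

$$u:=p(z)-q(z)=\alpha a,\qquad v:=p(z)-q(\zeta z)=\beta b.$$

Every pair $(a,b)$ gives $u_0=v_0=0$ and determines $F$ through

$$q_k=\gamma_k(u_k-v_k),\qquad p_k=u_k+q_k,\qquad \gamma_k=\frac1{\zeta^k-1}\quad(k\ne0). \tag{7}$$

Thus $\mathcal S\cong\mathcal P_d^2$ has dimension $4d+2$, and evaluation at the sources has rank $4\nu-1$. Up to scale, there is exactly one relation $\sum_i\mu_iF(x_i)=0$ on $\mathcal C$. It is real and varies continuously with $\alpha,\beta$.

At the *base point* $\alpha=\beta=z^\nu+z^{-\nu}$, we have $\mu_i=1$ on the first line and $\mu_i=-1$ on the second. Near this point, deleting any one source therefore gives an independent configuration with the same $\mathcal S$.

From now on $F,a,b$ are real. For $n<|\ell|\le2n$, let $A_\ell$ and $B_\ell$ be the coefficients of $z^\ell$ in $\frac12(p(z)^2-q(z)^2)$ and $\frac12(q(\zeta z)^2-p(z)^2)$. Changing the sign of $\ell$ conjugates them. Since $\zeta^\ell\neq1$, their real and imaginary parts for $\ell>n$ form a basis of $\mathcal D$.

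### B. Quadratic Forms of Fixed Weight

Give the monomials $a_ia_{i'}$, $b_ib_{i'}$ and $a_ib_{i'}$ the *weight* $\sigma=i+i'$. There are $D_\sigma=2d+1-|\sigma|$ mixed monomials of weight $\sigma$, and $\lceil D_\sigma/2\rceil$ in each of $a$ and $b$ alone. Put $g_k=\gamma_k+\frac12$, and define

$$U_t^\sigma=\sum_{i+i'=\sigma}g_{t+i}a_ia_{i'},\quad V_t^\sigma=\sum_{i+i'=\sigma}g_{t+i}b_ib_{i'},\quad W_t^\sigma=\sum_{i+i'=\sigma}\gamma_{t-i}a_ib_{i'}$$

whenever no subscript of $g$ or $\gamma$ is zero. Substituting (7) and using $1+\gamma_k=-\gamma_{-k}$ gives

$$\begin{aligned}A_\ell&=\sum_{t+t'+\sigma=\ell}\big(\alpha_t\alpha_{t'}U_t^\sigma-\alpha_t\beta_{t'}W_{t'+\sigma}^\sigma\big),\\ B_\ell&=\sum_{t+t'+\sigma=\ell}\big(\beta_t\beta_{t'}V_t^\sigma+\alpha_t\beta_{t'}W_{-t}^\sigma\big).\end{aligned} \tag{8}$$

**Lemma 2:** Up to $D_\sigma$ forms $W_t^\sigma$ with distinct indices are linearly independent. Up to $\lceil D_\sigma/2\rceil$ forms $U_t^\sigma$ with distinct indices are independent if $t+t'+\sigma\ne0$ for all chosen $t,t'$, including $t=t'$. The same holds for $V_t^\sigma$.

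*Proof:* We have $\gamma_{t-i}=\zeta^i/(\zeta^t-\zeta^i)$ and, for $i+i'=\sigma$,

$$g_{t+i}+g_{t+i'}=\frac{\zeta^{t+\sigma}-\zeta^{-t}}{(\zeta^{t+\sigma}+\zeta^{-t})-(\zeta^i+\zeta^{i'})}. \tag{9}$$

An unordered pair of numbers with product $\zeta^\sigma$ is determined by its sum. Both coefficient matrices are therefore Cauchy matrices with distinct nodes, up to nonzero row and column factors. □

At the base point, (8) vanishes for $|\ell|>n$ except for

$$A^0_{\pm2\nu+\sigma}=U_{\pm\nu}^\sigma-W_{\pm\nu+\sigma}^\sigma,\qquad B^0_{\pm2\nu+\sigma}=V_{\pm\nu}^\sigma+W_{\mp\nu}^\sigma,\qquad|\sigma|\le2d. \tag{10}$$

Now perturb $\alpha$ or $\beta$ in the direction $z^t+z^{-t}$, where $d<t<\nu$. At lag $\ell=\nu+t+\sigma>n$, the derivative of $(A_\ell,B_\ell)$ is, respectively,

$$\big(A^0_{2\nu+\sigma}+U_t^\sigma,\ W_{-t}^\sigma\big)\qquad\text{or}\qquad\big(-W_{t+\sigma}^\sigma,\ B^0_{2\nu+\sigma}+V_t^\sigma\big). \tag{11}$$

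It is zero if $|\sigma|>2d$.

### C. Isolating One Weight at Each Lag

The following scaling is in the spirit of tropical independence [12]. Assign to each lag in an interval $n<\ell\le\ell_{\max}$ a *type*, $\alpha$ or $\beta$, and a *level* $\rho(\ell)\in\{0,\dots,2d\}$ that is nondecreasing in $\ell$. The numbers $t(\ell)=\ell-\nu+\rho(\ell)$ are distinct and exceed $d$. In both applications below they are also less than $\nu$.

For each assigned lag, add $\eta\varepsilon^{-t^2}(z^t+z^{-t})$, with $t=t(\ell)$, to the base polynomial of its type. Let $\dot A_\ell,\dot B_\ell$ denote derivatives at $\eta=0$.

Since $\rho$ is nondecreasing, there are $\tau_1,\dots,\tau_{2d}>0$ such that, for every assigned lag, $\tau_r<\ell-\nu$ if $r\le\rho(\ell)$ and $\tau_r>\ell-\nu$ otherwise. Let $\Xi_\varepsilon$ multiply the weight-$\sigma$ part of a form by $\varepsilon^{e(|\sigma|)}$, where

$$e(\rho)=\rho^2+2\sum_{r=1}^\rho\tau_r.$$

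This map averages a form over the rotations $z\mapsto e^{j\phi}z$ with density $1+2\sum_{\sigma=1}^{2d}\varepsilon^{e(\sigma)}\cos\sigma\phi$. For small $\varepsilon>0$, it is invertible and sends PSD forms to PSD forms.

Write $k=\ell-\nu$. The perturbation at $t=k+\rho$, with $\rho\ge0$, enters $\Xi_\varepsilon(\dot A_\ell,\dot B_\ell)$ with exponent

$$-t^2+e(\rho)=-k^2+2\sum_{r=1}^{\rho}(\tau_r-k).$$

For $t<k$ the exponent exceeds $-k^2$. The unique minimum is thus at $t=t(\ell)$. After rescaling, $\Xi_\varepsilon(\dot A_\ell,\dot B_\ell)$ converges as $\varepsilon\to0$ to the pair (11) with $t=t(\ell)$ and $\sigma=-\rho(\ell)$. The forms (10) are merely rescaled by $\Xi_\varepsilon$.

### D. Upper Bound

Take $d=\lfloor\sqrt{n/2}\rfloor-2\ge1$. Give each level $\rho=0,\dots,2d$ exactly $\lceil D_\rho/2\rceil$ lags of each type. This uses $2(d+1)^2\le n-4d-1$ lags. All are below $2\nu-2d$, so $t(\ell)<\nu$ and $A_\ell^0=B_\ell^0=0$ for these lags.

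Consider $A_\ell/\eta,B_\ell/\eta$ for the assigned lags, together with $A_\ell,B_\ell$ for $2\nu-2d\le\ell\le2\nu$. Let $\eta\to0$, apply $\Xi_\varepsilon$, rescale, and let $\varepsilon\to0$.

At each weight $\sigma\le0$, the span of the limits contains $\lceil D_\sigma/2\rceil$ forms $U_t^\sigma$ and as many $V_t^\sigma$, all with $t>d$. It also contains at least $D_\sigma$ forms $W^\sigma$, whose indices $-t<0$ and $t+\sigma>0$ are distinct. By Lemma 2, it contains every form of that weight. The real and imaginary parts of the limits therefore span all real quadratic forms in $(a,b)$.

Spanning is an open condition. Fixing a small $\varepsilon$ and then a small $\eta$, we find that $\mathcal D$ restricts onto all real quadratic forms on $\mathcal S$. Delete one source to obtain an independent configuration with $K=4\nu-1$.

Where a fixed maximal minor of the evaluation matrix is nonzero, Cramer's rule gives a basis of $\mathcal S$ with coefficients that are trigonometric polynomials in the frequencies. Surjectivity then follows from the nonvanishing of a second minor. We have shown that these minors can be chosen not identically zero, so surjectivity holds almost everywhere.

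By Lemma 1(b), almost no configuration with $K\ge4\nu-1$ is exact. Hence

$$K^\star\le4n-4d-2<4n-\sqrt{8n}+10.$$

### E. Lower Bound

Take $d=\lceil\sqrt{n/2}+\frac12\rceil$. For $n\ge18$, we have $d\ge4$ and $4d<n$. Assign the $n-4d+1$ lags $n<\ell\le2\nu-2d+1$ to the levels $1,\dots,2d-4$, with at most $\lceil D_\rho/2\rceil-2$ lags of each type at level $\rho$. This is possible because the total capacity is $2(d-1)(d-2)\ge n-4d+1$. We have $t(\ell)\le\nu-3$.

Call a finite family of real forms *indefinite* if no combination with a nonzero coefficient vector is PSD. This is an open condition. Let $\mathcal F$ consist of:

1. the real and imaginary parts of $(A_\ell-A_\ell^0)/\eta$ and $(B_\ell-B_\ell^0)/\eta$ for the assigned lags;
2. the real and imaginary parts of $A_\ell$ and $B_\ell$ for $|\ell-2\nu|\le2d-2$, omitting $\mathrm{Re}\,B_{2\nu}$;
3. a basis of the real forms with weights $\pm(2d-1)$ and $\pm2d$.

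*Step 1: $\mathcal F$ is indefinite for suitable $\varepsilon$ and all small $\eta>0$.* Since $\Xi_\varepsilon$ preserves PSD forms, it suffices to prove this for the limit family, formed as in Section A-D. Take a PSD combination of the limits. Its weight-zero part is its average over rotations, and hence is PSD. This part equals

$$c_1\mathrm{Re}\,A^0_{2\nu}+c_2\mathrm{Im}\,A^0_{2\nu}+c_3\mathrm{Im}\,B^0_{2\nu}.$$

By (9), $g_{\nu+i}+g_{\nu-i}=j\sin\nu\theta/(\cos\nu\theta-\cos i\theta)$. Thus $U_\nu^0$ is purely imaginary, and by (5) its coefficients of $a_0^2$ and $|a_1|^2$ have opposite signs. Setting $b=0$ gives $c_2=0$, and setting $a=0$ gives $c_3=0$. The remaining form is $-c_1(W_\nu^0+W_{-\nu}^0)/2$. It is odd in $b$, so it must vanish, and Lemma 2 gives $c_1=0$.

The PSD combination now has zero average and is therefore zero. At weight $\sigma=-\rho$, for $1\le\rho\le2d-2$, it involves the four forms (10) and the pairs (11) of level $\rho$. Subtract the base forms from those pairs.

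The parts involving only $a$ are then $U_{\pm\nu}^\sigma$ and at most $\lceil D_\sigma/2\rceil-2$ forms $U_t^\sigma$. Lemma 2 applies, because $t+t'+\sigma$ is positive when both indices are positive and negative when one is $-\nu$. The same holds for $b$. The remaining forms are at most $D_\sigma$ distinct $W^\sigma$, which are also independent. All coefficients in items 1 and 2 therefore vanish, and so do those in item 3.

*Step 2: Only one direction of $\mathcal D$ can be PSD on $\mathcal S$.* Let $\mathcal D'$ be spanned by our basis of $\mathcal D$ without $\mathrm{Re}\,B_{2\nu}$. Suppose that $\delta\in\mathcal D'$ is PSD on $\mathcal S$.

The forms at lags $2n-1$ and $2n$ are unperturbed, since $t(\ell)\le\nu-3$. Their real and imaginary parts lie in the span of item 3, as do those of $A_\ell^0,B_\ell^0$ at assigned lags. Step 1 shows that $\delta$ involves only the top two lags and vanishes on $\mathcal S$. It is then the real part of a combination of $p_n^2$, $p_np_{n-1}$, $q_n^2$ and $q_nq_{n-1}$. By (7), the four coefficients $p_n,p_{n-1},q_n,q_{n-1}$ take arbitrary complex values as $a_d,a_{d-1},b_d,b_{d-1}$ vary. Hence $\delta=0$.

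The relation $\mu$ defines an element of $\mathcal D$,

$$\delta^\circ[F]=\sum_i\mu_i\big(p(z_i)^2-q(w_i)^2\big),$$

that vanishes on $\mathcal S$. At the base point it equals $-8\nu\,\mathrm{Re}(A_{2\nu}+B_{2\nu})$. Thus $\mathcal D=\mathcal D'\oplus\mathbb R\delta^\circ$ for small $\eta$, and only multiples of $\delta^\circ$ are PSD on $\mathcal S$.

*Step 3: Deleting two sources removes this direction.* Let $F=p-q\in\mathcal S$ correspond to $(a,b)=(0,1)$. At the base point, $p$ takes the values $\pm2jg_\nu\ne0$, up to a common constant, at adjacent roots of $\alpha$. For small $\eta$, there are thus sources $x',x''$ on the first line with $p(z')\ne p(z'')$. Delete both.

The remaining configuration is independent. Some real $F_1$ vanishes on it and has $F_1(x')\ne0$. The relation $\mu$ gives $\mu'F_1(x')+\mu''F_1(x'')=0$. The bilinear form of $\delta^\circ$ therefore satisfies

$$\delta^\circ[F_1,F]=\sum_i\mu_iF_1(x_i)p(z_i)=\mu'F_1(x')\big(p(z')-p(z'')\big)\ne0,$$

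while $\delta^\circ[F]=0$. So $\delta^\circ$ takes both signs on the enlarged space $\mathcal S$. Lemma 1(a) and (c) give an open set of exact configurations with

$$K=4n-4d-2>4n-\sqrt{8n}-8.\qquad\square$$

## Appendix B: Proof of Theorem 3

Let $\mathcal T$ be the $c$-dimensional space of real trigonometric polynomials of degrees at most $n$ in $z$ and $m$ in $w$. We regard $\boldsymbol Z$ as a functional on $\mathcal T$, and its atoms as point evaluations.

Suppose that a nonnegative $Q\in\mathcal T$ vanishes exactly at the sources, and that their atoms are independent. Every positive decomposition gives $Q$ the value zero, so the configuration is identifiable.

Multiplication by $z^nw^m$ identifies the complexification of $\mathcal T$ with the forms of bidegree $(2n,2m)$ on $\mathbb P^1\times\mathbb P^1$. A nonempty Zariski-open condition on the sources holds almost everywhere on $(\mathbb T^2)^K$.

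### A. Almost All Configurations of $NM-2$ Sources

We follow Hilbert's construction [8]. By Bertini's theorem, two general forms $P_1,P_2$ of bidegree $(n,m)$ meet transversally in $2nm$ points. The Koszul sequence, with $H^1(\mathcal O(-n,-m))=H^1(\mathcal O)=0$, describes the forms through these points. Those of bidegree $(n,m)$ are the combinations of $P_1,P_2$. Those of bidegree $(2n,2m)$ are $G_1P_1+G_2P_2$, with $G_1,G_2$ of bidegree $(n,m)$.

Some $K=NM-2$ of the intersection points therefore determine the pencil. By Zariski openness, almost every configuration $\mathcal X$ of this size determines such a pencil.

Require a form of bidegree $(2n,2m)$ to vanish with its gradient on $\mathcal X$, and to vanish at the other intersection points. These are $3K+(2nm-K)=c-3$ conditions. Transversality forces $G_1=G_2=0$ on $\mathcal X$, so the solutions are spanned by $P_1^2,P_1P_2,P_2^2$. The conditions are thus independent, and in particular so are the atoms of $\mathcal X$.

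Taking a real part, we obtain $Q\in\mathcal T$ that vanishes with its gradient on $\mathcal X$ and equals 1 at the other intersection points in $\mathbb T^2$. For large $\lambda$, the polynomial $Q+\lambda(|P_1|^2+|P_2|^2)$ is nonnegative and vanishes exactly on $\mathcal X$.

### B. Failure at $NM-1$ Sources

Let $\Lambda$ be generated by $(N,-1)$ and $(-1,M)$, the lattice of the notched-box tiling [13]. Its index is $NM-1$. Let $\mathcal X\subset\mathbb T^2$ be the subgroup of this order on which $z^lw^k=1$ for all $(l,k)\in\Lambda$.

The only points $(aN-b,\,bM-a)$ of $\Lambda$ in $[-n,n]\times[-m,m]$ are $0$ and $\pm(n,m)$. Indeed, a nonzero such point needs $ab>0$, and then $\max(|a|,|b|)=1$.

Let $\mathcal Y=\{z^nw^m=1,\ z^{4n+1}=1\}$, which has more points than $\mathcal X$. Two monomials in the lag box agree on $\mathcal Y$ exactly when their exponents differ by a multiple of $(n,m)$. Hence the uniform probability measures on $\mathcal X$ and $\mathcal Y$ give the same $\boldsymbol Z$, and the atoms of $\mathcal Y$ span a space of dimension $c-NM$.

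Let $\mathcal H$ be the $NM$-dimensional real space of real-valued combinations of

$$e^{j2\pi[(l-n/2)f_1+(k-m/2)f_2]},\qquad0\le l\le n,\quad 0\le k\le m.$$

Evaluation on $\mathcal X$ has rank $NM-1$ on $\mathcal H$, with kernel spanned by $P=\sin\pi(nf_1+mf_2)$. Every nearby configuration $\mathcal X'$ therefore lies in the zero set of some $P'\in\mathcal H$ near $P$. The gradient of $P$ is nonzero on its zero set, so $\mathcal Y$ can be moved slightly to a set $\mathcal Y'$ of zeros of $P'$.

The atoms of $\mathcal X'$ and $\mathcal Y'$ annihilate $P'\mathcal H\subset\mathcal T$. They thus lie in a space of dimension $c-NM$, which the atoms of $\mathcal Y'$ still span. A small correction to the uniform weights on $\mathcal Y'$ reproduces the moments of the uniform measure on $\mathcal X'$. The corrected weights remain positive, so $\mathcal X'$ is not identifiable. This proves (a).

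### C. The Maximum Number of Identifiable Sources

Let $n,m\ge3$. We use three published facts about curves of bidegree $(2n,2m)$.

- **(F1)** Singularity at $K$ general points imposes $\min\{3K,c\}$ independent conditions [14, Thm. 2.1]; see also [11].
- **(F2)** If $3K<c$, a general curve singular at $K$ general points either has ordinary nodes there and no other singularity, or is singular along a curve through all of them [11, Thm. 1.4].
- **(F3)** The Severi variety of irreducible curves with exactly $K$ nodes and no other singularity is irreducible [15]. When nonempty, it has dimension $c-1-K$.

If $K>K_0$, then $3K\ge c$. By (F1), the map from frequencies and powers to $\boldsymbol Z$ is a submersion at almost every configuration. We can then subtract a small multiple of a new atom and remain in its image. This gives a second positive decomposition.

Now let $K=K_0$, so that $NM\le K<2nm$.

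*Step 1: General points are the nodes of an irreducible curve.* A curve along which a form is singular has bidegree at most $(n,m)$, and cannot contain $K\ge NM$ general points. Thus (F2) gives a curve $C$ with exactly the prescribed nodes.

Group the nodes according to the set of components of $C$ that contain them. The family of tuples $(x_1,\dots,x_K,C)$ over general points is irreducible and invariant under permuting the points. The general grouping is therefore either one class or all singletons. Suppose that $C$ is reducible. Since it is connected, some node lies on two components.

With one class, there are two components, each through all $K$ points. Their bidegrees are $(a,b)$ and $(2n-a,2m-b)$. The product of their numbers of coefficients is at most $N^2M^2$, so one has at most $NM\le K$ coefficients. It cannot contain $K$ general points.

With singletons, any two components meet at most once. Each then has degree at most 1 in some variable and is rational. The genus formula gives $K>(2n-1)(2m-1)\ge2nm$, a contradiction.

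Hence $C$ is irreducible. By (F1), the $3K$ singularity conditions at the nodes are independent on a nonempty Zariski-open subset $\mathcal U$ of the Severi variety.

*Step 2: $\mathcal U$ contains a nonnegative polynomial whose nodes all lie in $\mathbb T^2$.* Consider

$$Q_0=1-\cos(2\pi nf_1)\cos(2\pi mf_2)=\sin^2\pi(nf_1+mf_2)+\sin^2\pi(nf_1-mf_2).$$

Its curve is $(z^{2n}+1)(w^{2m}+1)=4z^nw^m$. The singularities are exactly the $2nm$ nodes $z^n=w^m=\pm1$, which are nondegenerate minima of $Q_0$. The sum of squares splits the curve into two factors of bidegree $(n,m)$ meeting at these nodes. Both factors are smooth and hence irreducible.

The nodes form a group whose $2nm$ characters are $z^lw^k$ with $-n<l\le n$ and $0\le k<m$. Evaluation at the nodes is therefore surjective on $\mathcal T$. By the implicit function theorem, the $2nm$ local minimum values can be varied independently, as in Brusotti's classical smoothing of nodes.

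Keep $K$ of these values zero and make the others positive. This gives a real manifold of dimension $c-K$, consisting of nonnegative polynomials with exactly $K$ nondegenerate zeros and no other complex singularity.

Near $Q_0$, these curves are irreducible. Otherwise their factors would be close to those of $Q_0$ and would meet in $2nm>K$ nodes. By (F3) and its dimension, the manifold is Zariski dense in the cone over the Severi variety. It therefore contains some $Q_1$ whose curve lies in $\mathcal U$.

*Step 3: The zeros can be moved freely.* The $3K$ conditions at the zeros of $Q_1$ are independent. For every nearby configuration, some $Q\in\mathcal T$ near $Q_1$ thus vanishes there with its gradient. Nondegeneracy makes $Q$ nonnegative with exactly those zeros, and their atoms remain independent. Every such configuration is identifiable, which proves (b). □
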